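\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage[bottom=1.25in, top=1.25in, left=1in, right=1in]{geometry}
\usepackage{amsthm, amssymb, amsmath}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\oracle}{\textsc{Fair-Centers}}
\allowdisplaybreaks

\title{Socially Fair Clustering from Uniform Samples:\\ Exact Approximation Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean or the median of a cluster can be approximated to within a factor $1+\varepsilon$ in cost from a small uniform sample, with no assumption on the data. Uniform samples are also used to compute socially fair centers, which minimize the largest per-point cost among $\ell$ demographic groups. We show that here sampling has a price that no sublinear sample size removes, and we compute this price exactly. Given the clusters, the best ratio achievable with high probability by an algorithm that reads $o(n)$ points is $2-1/\ell$ for $k$-medians with enough clusters. For $k$-means it is an explicit algebraic number, equal to $4/3$ for two groups and $2\sqrt5-3$ for three, that tends to $2$. For a single mean it tends to the golden ratio. Our algorithms approach these ratios with a number of samples independent of the size and the dimension of the data, and the lower bounds are unconditional. When the clusters are balanced but not given, the threshold is $2$ already for two groups.
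\end{abstract}

\section{Introduction}
\label{sec:intro}

In center-based clustering we represent $n$ points in $\R^d$ by $k$ centers, and each point pays for its distance to its center. When the points describe people from several demographic groups, a small total cost can hide a large cost for one group. The following objective, introduced in \cite{GSV21,ABV21}, addresses this.

\begin{definition}[\textbf{socially fair $(k,z)$ clustering}]
\label{def:full}
The input is a multiset $X$ of $n$ points in $\R^d$, split into nonempty groups $X_1,\dots,X_\ell$, an integer $k$, and an exponent $z\ge1$. The goal is to choose centers $C=(c_1,\dots,c_k)$ that minimize
\[
\max_{j\in[\ell]}\frac1{|X_j|}\sum_{x\in X_j}d(x,C)^z,\qquad\text{where } d(x,C):=\min_{i\in[k]}\|x-c_i\|.
\]
\end{definition}

All norms are Euclidean, and $z=1$ and $z=2$ give $k$-medians and $k$-means. Gorantla, Gowda, Deshpande and Louis \cite{GGDL22} build their algorithms for this problem on an oracle that finds the best centers for given clusters.

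\begin{definition}[\textbf{the \oracle{} problem}]
\label{def:oracle}
We are additionally given a partition of $X$ into $k$ clusters. The \emph{cell} $X_{ij}$, which may be empty, consists of the points of group $j$ in cluster $i$. The goal is to minimize
\[
F(C):=\max_{j\in[\ell]}F_j(C),\qquad\text{where } F_j(C):=\frac1{|X_j|}\sum_{i\in[k]}\sum_{x\in X_{ij}}\|x-c_i\|^z .
\]
\end{definition}

The two problems coincide for $k=1$. We write $\opt$ for the optimum of the problem under discussion. Costs in \cite{GGDL22} are the $z$-th roots of ours, so a ratio $\rho$ here is a ratio $\rho^{1/z}$ there.

The theorems of \cite{GGDL22} call the oracle on a strong coreset. Their practical algorithm calls it on a uniform sample from each cell, and this substitution is not analyzed. We ask what the substitution costs: \emph{how well can socially fair centers be computed from a sample?}

\begin{definition}[\textbf{sampling threshold}]
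\label{def:threshold}
Consider randomized algorithms that know the cell of every point and may read the coordinates of points of their choice, adaptively. The threshold $\rho_z(k,\ell)$ is the infimum of the numbers $\rho$ with the following property. For every $d$ and every $\delta>0$, some algorithm reads $o(n)$ points and, on every input, returns $C$ with $F(C)\le\rho\cdot\opt$ with probability at least $1-\delta$.
\end{definition}

\paragraph{Uniform Sampling for Clustering.}
For one group the threshold is $1$. Constant-size samples give $(1+\varepsilon)$-approximate means \cite{IKI94,BRSS24}, medians \cite{CLMPS16}, and centers for every $z$ \cite{CSS21,WY24}. For the mean and the median they even give \emph{stable coresets}, which approximately preserve the comparison between any two candidate centers \cite{CK25,CKP26,CK26}. Uniform sampling also gives a $(1+\varepsilon)$-approximation for $k$-medians when the optimal clusters are unknown but balanced \cite{HJL23}.

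It is well known that a sample cannot estimate the \emph{value} of the objective, since one unseen outlier can dominate it (see, e.g., \cite{CK25}). This is harmless for one group, because the outlier adds almost the same amount to the cost of every reasonable center. With several groups, the unseen amounts decide which group is worst off.

\paragraph{Socially Fair Clustering.}
Polynomial-time approximations are given in \cite{MV21,GSV22}, and parameterized approximation schemes in \cite{GGDL22,ABB23}. All of these read the whole input. In statistics, the sensitivity of min-max objectives to group-specific noise has motivated replacing each group's loss by its regret \cite{AZ22,MTXLZ24}, and the marginal loss of fair PCA \cite{STMSV18} is of the same kind. We borrow the idea of comparing cost differences, but our guarantees are for the original min-max objective. We know of no earlier bounds on $\rho_z(k,\ell)$ for $\ell\ge2$.

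\paragraph{Our Contributions.}
Throughout, $\ell\ge2$ and $m:=\ell-1$. Let $r,\omega\in(0,1)$ be the positive solutions of
\begin{equation}
\label{eq:constants}
(\ell-2)r^2+(\ell+1)r=1,\qquad \ell\omega^2=m(1-\omega),
\end{equation}
and let $\theta_1:=m/\ell$ and $\theta_z:=m^z/(\ell^{z/(z-1)}-1)^{z-1}$ for $z>1$. Note that $\theta_z<1$.

\begin{itemize}[leftmargin=*]
\item We determine the threshold exactly in the following cases (Theorem~\ref{thm:main}). Decimal values are rounded.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & threshold & $\ell=2$ & $\ell=3$ & $\ell=4$ & $\ell\to\infty$\\ \hline
$k$-medians, $k\ge\ell$ & $2-1/\ell$ & $3/2$ & $5/3$ & $7/4$ & $2$\\ \hline
$k$-means, $k\ge\binom\ell2$ & $1+mr$ & $4/3$ & $2\sqrt5-3$ & $1.56$ & $2$\\ \hline
$1$-mean & $1/(1-\omega^2)$ & $4/3$ & $1.43$ & $1.48$ & $(1+\sqrt5)/2$\\ \hline
\end{tabular}
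\end{center}
\item For all $k,\ell,z$ we show that $\rho_z(k,\ell)\le1+\theta_z$, with equality for two groups (Theorem~\ref{thm:main}).
\item These upper bounds all come from one framework (Algorithm~\ref{alg}). It takes $\cO_z(\varepsilon^{-4z}\log(k\ell/\delta))$ uniform samples per cell, or $\cO(\varepsilon^{-2}\log(k\ell/\delta))$ for $k$-means, and solves $\ell+1$ convex programs. Beating any of the exact thresholds, with a fixed failure probability below $1/\ell$, requires reading $\Omega(n)$ points.
\item Solving \oracle{} on the raw sample, as in the heuristic of \cite{GGDL22}, can lose a factor $\Omega_z(\ell)$ with probability $1/2$, however large the sample size is (Theorem~\ref{thm:raw}).
\item For the full problem of Definition~\ref{def:full} on balanced instances, sampling achieves $2+\varepsilon$, and $2$ is optimal already for $\ell=2$ and $k=3$ (Theorem~\ref{thm:full}).
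\end{itemize}

\section{Framework}
\label{sec:framework}

We first show that a sample determines the cost function of a cell up to an unknown nonnegative constant. We then choose centers that are good for all values of these constants at once. For a distribution $P$, let $f_P(c):=\E_{x\sim P}\|x-c\|^z$. We identify a multiset with the uniform distribution on it.

\begin{definition}[\textbf{offset coreset}]
A multiset $Q$ is an \emph{offset $\varepsilon$-coreset} of $P$ if there is a number $b\ge0$ such that $f_Q(c)+b\in(1\pm\varepsilon)f_P(c)$ for all $c\in\R^d$.
\end{definition}

Coresets with a known additive constant appear in \cite{FSS13}, and the cost-difference approximations of \cite{CK25} amount to an unknown constant of either sign. Here $b$ is unknown, and its sign is essential. To secure the sign we truncate far points, an idea also used for power means in \cite{CSS21}. We have not optimized the dependence on $\varepsilon$.

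\begin{theorem}[offset coresets from uniform samples]
\label{thm:coreset}
Let $\varepsilon,\delta\in(0,1/2)$. From $\cO_z(\varepsilon^{-4z}\log(1/\delta))$ uniform samples of a finite multiset $P\subset\R^d$ one can compute, with probability at least $1-\delta$, an offset $\varepsilon$-coreset of $P$. For $z=2$, $\cO(\varepsilon^{-2}\log(1/\delta))$ samples suffice, and the coreset is a single point.
\end{theorem}

\begin{proof}
Write $N_P:=f_P^{1/z}$, and let $c^*$ minimize $N_P$, with value $s$. If $s=0$, one sample suffices, so assume $s>0$.

For $z=2$ we have $f_P(c)=s^2+\|c-c^*\|^2$. By \cite[Theorem 3.1]{BRSS24}, $\cO(\gamma^{-1}\log(1/\delta))$ samples give, with probability $1-\delta$, a point $v$ with $f_P(v)\le(1+\gamma)s^2$. Take $\gamma=\varepsilon^2/9$, so that $\|v-c^*\|\le\varepsilon s/3$. With $Q=\{v\}$ and $b=s^2$, the error at $c$ is at most $\frac23\varepsilon s\|c-c^*\|+\frac19\varepsilon^2s^2\le\varepsilon f_P(c)$.

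For general $z$ we use three independent samples. Each step below fails with probability at most $\delta/3$.

\emph{An anchor.} A random point is within $4s$ of $c^*$ with probability at least $3/4$. Hence more than half of $\cO(\log(1/\delta))$ samples are that close. Among the balls that are centered at a sample and contain more than half of the samples, take a smallest one, and let $y$ be its center. Its radius is at most $8s$, and it contains a point within $4s$ of $c^*$. So $\|y-c^*\|\le12s$, which gives
\begin{equation}
\label{eq:anchor}
N_P(y)\le13s\qquad\text{and}\qquad\|y-c\|\le N_P(y)+N_P(c)\le14N_P(c)\quad\text{for all }c.
\end{equation}
Translate the data so that $y=0$.

\emph{Truncation.} Let $\eta:=\varepsilon^z$. Draw $\cO(\eta^{-2}\log(1/\delta))$ points, and let $R$ be the least radius such that at most an $\eta/2$ fraction of them have norm larger than $R$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\Pr[\|x\|>R]\le\eta$ and $\Pr[\|x\|\ge R]\ge\eta/4$. Markov's inequality and \eqref{eq:anchor} then give $R\le52s/\varepsilon$.

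Let $P'$ be obtained from $P$ by moving all points of norm larger than $R$ to $0$, and put $b:=\E_P[\|x\|^z\mathbf 1_{\|x\|>R}]\ge0$. Fix $c$, and define $h(x):=\|x-c\|$ if $\|x\|\le R$ and $h(x):=\|x\|$ otherwise. By Minkowski's inequality, $N_P(c)$ is within $\varepsilon\|c\|$ of $(\E_Ph^z)^{1/z}$. The same holds for $(f_{P'}(c)+b)^{1/z}$, because $f_{P'}(c)+b=\E_Ph^z+\Pr[\|x\|>R]\,\|c\|^z$. Thus, by \eqref{eq:anchor},
\begin{equation}
\label{eq:trunc}
\big|(f_{P'}(c)+b)^{1/z}-N_P(c)\big|\le28\varepsilon N_P(c).
\end{equation}

\emph{Sampling.} Let $Q$ consist of $M$ independent samples from $P'$. We claim that $|N_Q(c)-N_{P'}(c)|\le\varepsilon s$ for all $c$. This is trivial if $R=0$. Otherwise let $g$ be a standard Gaussian vector and $\kappa:=\E|g_1|^z$. Let $A_g$ and $B_g$ be the distribution functions of $\langle g,x\rangle$ under $P'$ and $Q$. Then $\kappa f_{P'}(c)=\E_g\int_0^1|A_g^{-1}(t)-\langle g,c\rangle|^z\,dt$, and similarly for $Q$. By Minkowski's inequality, for all $c$,
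\[
\kappa\,|N_Q(c)-N_{P'}(c)|^z\le\E_g\int_0^1|A_g^{-1}(t)-B_g^{-1}(t)|^z\,dt\le2^{z-1}\Phi,
\]
where $\Phi:=\E_g\int_\R z|u|^{z-1}|A_g(u)-B_g(u)|\,du$. The last step is a standard estimate (see \cite{BL19}). It follows from $|u_1-u_2|^z\le2^{z-1}|\int_{u_1}^{u_2}z|u|^{z-1}du|$ and Fubini's theorem.

For fixed $u$, the Gaussian tail bound gives
\[
\E_{g,Q}|A_g(u)-B_g(u)|\le\Big(\frac{\E_g[A_g(u)(1-A_g(u))]}M\Big)^{1/2}\le\frac{e^{-u^2/(4R^2)}}{\sqrt M}.
\]
So $\E\Phi=\cO_z(R^z/\sqrt M)$. Changing one sample changes $\Phi$ by at most $2\kappa R^z/M$. McDiarmid's inequality therefore gives $\Phi=\cO_z(R^z\sqrt{\log(1/\delta)/M})$. Since $R\le52s/\varepsilon$, the claim holds for some $M=\cO_z(\varepsilon^{-4z}\log(1/\delta))$.

The map $t\mapsto(t^z+b)^{1/z}$ is $1$-Lipschitz on $[0,\infty)$. So the claim and \eqref{eq:trunc} give $(f_Q(c)+b)^{1/z}\in(1\pm29\varepsilon)N_P(c)$. Dividing $\varepsilon$ by $\cO(z)$ completes the proof.
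\end{proof}

\paragraph{Overview of the framework.}
Let $Q_{ij}$ be an offset coreset of each nonempty cell, and put
\begin{equation}
\label{eq:G}
w_{ij}:=\frac{|X_{ij}|}{|X_j|},\qquad G_j(C):=\sum_iw_{ij}f_{Q_{ij}}(c_i),\qquad G(C):=\max_jG_j(C).
\end{equation}
The true cost of group $j$ is close to $G_j$ plus an unknown constant. Any group might therefore be the worst off. We look for centers that no group could improve on by much, unless some group's visible cost became large.

\begin{definition}[\textbf{safe centers}]
For $\theta>0$, the centers $C$ are \emph{$\theta$-safe} if, for every $j\in[\ell]$,
\[
G_j(C)\le\tau_j:=\min_{C'}\big(G_j(C')+\theta\,G(C')\big).
\]
\end{definition}

All minima over centers in this paper are attained, since projecting a center onto the convex hull of the points increases no distance.

\begin{algorithm}[t]
\caption{\oracle{} from uniform samples}
\label{alg}
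\begin{algorithmic}[1]
\Require Sample access to the cells $X_{ij}$, their sizes, and parameters $z,\theta,\varepsilon,\delta$.
\Ensure Centers $C$.
\State For each nonempty cell, compute $Q_{ij}$ by Theorem~\ref{thm:coreset} with failure probability $\delta/(k\ell)$.
\State For each $j\in[\ell]$, compute $\tau_j=\min_{C'}(G_j(C')+\theta G(C'))$.
\State \Return centers $C$ that minimize $\max_j(G_j(C)-\tau_j)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:framework}
Suppose that $\theta$-safe centers exist for every outcome of Step 1. Then, with probability at least $1-\delta$, Algorithm~\ref{alg} returns $C$ with $F(C)\le(1+\theta)\frac{1+\varepsilon}{1-\varepsilon}\,\opt$.
\end{theorem}

\begin{proof}
With probability at least $1-\delta$, there are numbers $b_j\ge0$ with $G_j+b_j\in(1\pm\varepsilon)F_j$ for all $j$. Let $C^*$ be optimal. Since the $b_j$ are nonnegative, $G(C^*)\le(1+\varepsilon)\opt$. The output is $\theta$-safe, so for every $j$,
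\[
(1-\varepsilon)F_j(C)\le G_j(C)+b_j\le G_j(C^*)+b_j+\theta G(C^*)\le(1+\theta)(1+\varepsilon)\opt.\qedhere
\]
\end{proof}

Steps 2 and 3 are convex programs on the sample. They need not be solved exactly: centers with $G_j(C)\le(1+\varepsilon)\tau_j$ for all $j$ lose only one more factor $1+\varepsilon$.

\section{Existence of Safe Centers}
\label{sec:safe}

A minimizer of $G$ is $1$-safe, which already gives the ratio $2+\cO(\varepsilon)$. In this section we lower $\theta$. The first argument uses only convexity, and the second uses Euclidean geometry.

\paragraph{Socially Fair $(k,z)$ Clustering.}
We take a weighted average of the solutions that the individual groups prefer.

\begin{theorem}
\label{thm:general}
For all $k$ and $z\ge1$, functions of the form \eqref{eq:G} have $\theta_z$-safe centers.
\end{theorem}

\begin{proof}
Write $\theta=\theta_z$. Let $C^j$ attain $\tau_j$, and let $T_j:=G(C^j)$. If some $T_j=0$, then $C^j$ is safe, so assume all $T_j>0$.

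First let $z>1$. Put $p:=z/(z-1)$ and $\gamma:=m\ell^{p-1}/(\ell^p-1)\in(0,1)$. We claim that
\begin{equation}
\label{eq:tangent}
m(v/m)^\gamma\le\theta^{1/z}\big((1+v)^p-1\big)^{1/p}\qquad\text{for all }v>0.
\end{equation}
Indeed, $(1+v)^p-1=\int_0^1pv(1+tv)^{p-1}dt$ is log-convex as a function of $\log v$, because each integrand is. The logarithm of the left side of \eqref{eq:tangent} is affine in $\log v$. At $v=m$ the two sides have the same value and the same derivative, which proves the claim.

Let $x$ be the probability vector with $x_j\propto T_j^{-1/(z(1-\gamma))}$, and let $C:=\sum_hx_hC^h$. By this choice, $x_hT_h^{1/z}=x_jT_j^{1/z}(x_h/x_j)^\gamma$ for all $h,j$. Fix $j$ and put $v:=1/x_j-1$. By concavity, $\sum_{h\ne j}(x_h/x_j)^\gamma\le m(v/m)^\gamma$. Since $G_j^{1/z}$ is convex,
\begin{align*}
G_j(C)^{1/z}&\le x_jG_j(C^j)^{1/z}+\sum_{h\ne j}x_hT_h^{1/z}\\
&\le x_jG_j(C^j)^{1/z}+x_jT_j^{1/z}\,m(v/m)^\gamma\\
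&\le x_jG_j(C^j)^{1/z}+(1-x_j^p)^{1/p}(\theta T_j)^{1/z}&&(\text{by \eqref{eq:tangent}})\\
&\le\big(G_j(C^j)+\theta T_j\big)^{1/z}=\tau_j^{1/z}&&(\text{by H\"older's inequality}).
\end{align*}
For $z=1$, use the same construction with $\gamma:=m/\ell=\theta$. Concavity gives $m(v/m)^\gamma\le\gamma v+(1-\gamma)m=\theta/x_j$. The second line above is then at most $G_j(C^j)+\theta T_j=\tau_j$.
\end{proof}

\paragraph{Socially Fair $k$-means.}
Theorem~\ref{thm:general} gives $\theta_2=(\ell-1)/(\ell+1)$, which is not optimal for $\ell\ge3$. For $z=2$ each coreset is a single point $v_{ij}$, so
\begin{equation}
\label{eq:G2}
G_j(C)=\sum_iw_{ij}\|c_i-v_{ij}\|^2 .
\end{equation}

\begin{theorem}
\label{thm:kmeans}
Functions of the form \eqref{eq:G2} have $mr$-safe centers. If $k=1$, they have an $\frac{\omega^2}{1-\omega^2}$-safe center.
\end{theorem}

We need two lemmas. The first turns the absence of safe centers into a system of inequalities. In it, $u_{ij}$ is the share of group $j$ in the weight of cluster $i$, and $\sigma_{ij}$ is the share of cell $(i,j)$ in the total cost.

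\begin{lemma}
\label{lem:certificate}
Suppose that the functions \eqref{eq:G2} have no $\theta$-safe centers. Then, after discarding some groups and clusters, there are a probability vector $\lambda$ with entries in $(0,1)$ and numbers $u_{ij},\sigma_{ij}\ge0$ with the following properties. We have $\sum_ju_{ij}=1$ for every $i$. The sums $\sigma_j:=\sum_i\sigma_{ij}$ are positive and add up to $1$. The numbers $\mu_j:=\theta\lambda_j/(1-\lambda_j)$ are less than $1$. Finally, for all $i$ and $j$,
\begin{align}
\sigma_{ij}&\le(1-u_{ij})\sum_h\sigma_{ih},\label{eq:share}\\
\sigma_j&>\mu_j+\mu_j\sum_i\frac{\sigma_{ij}}{u_{ij}+\mu_j/(1-\mu_j)}.\label{eq:deviate}
\end{align}
\end{lemma}

\begin{proof}
Let $C$ minimize $\max_j(G_j(C)-\tau_j)$. The minimum is positive. By the optimality condition for a maximum of differentiable convex functions, there is a probability vector $\lambda$ such that $C$ minimizes $\sum_j\lambda_jG_j$, and $G_j(C)>\tau_j$ whenever $\lambda_j>0$. No $\lambda_j$ equals $1$, because $\min G_j\le\tau_j$. Discard the groups with $\lambda_j=0$, keeping the values $\tau_j$, and discard the clusters with $W_i:=\sum_j\lambda_jw_{ij}=0$.

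Translate each cluster so that $c_i=0$, and scale so that $\sum_j\lambda_jG_j(C)=1$. Put $u_{ij}:=\lambda_jw_{ij}/W_i$ and $\sigma_{ij}:=\lambda_jw_{ij}\|v_{ij}\|^2$, so that $\sigma_j=\lambda_jG_j(C)>0$. The optimality of $C$ gives
\[
\sum_ju_{ij}v_{ij}=0\quad\text{for all }i,\qquad\text{and hence}\qquad\sum_h\lambda_hG_h(C')=1+\sum_iW_i\|c_i'\|^2\quad\text{for all }C'.
\]
By the first identity and Cauchy--Schwarz, $u_{ij}^2\|v_{ij}\|^2\le(1-u_{ij})\sum_{h\ne j}u_{ih}\|v_{ih}\|^2$. Multiplying by $W_i$ gives $u_{ij}\sigma_{ij}\le(1-u_{ij})\sum_{h\ne j}\sigma_{ih}$, which is \eqref{eq:share}.

The maximum $G$ is at least the average $\sum_{h\ne j}\lambda_hG_h/(1-\lambda_j)$. Therefore
\[
\sigma_j>\lambda_j\tau_j\ge\min_{C'}\Big(\lambda_jG_j(C')+\mu_j\sum_{h\ne j}\lambda_hG_h(C')\Big).
\]
If $\mu_j\ge1$, the right side would be at least $1\ge\sigma_j$. So $\mu_j<1$. By the second identity, the right side equals
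\[
\mu_j+\sum_iW_i\min_{c}\big((1-\mu_j)u_{ij}\|c-v_{ij}\|^2+\mu_j\|c\|^2\big).
\]
Since $\min_c(A\|c-v\|^2+B\|c\|^2)=\frac{AB}{A+B}\|v\|^2$ for $A\ge0$ and $B>0$, this is the right side of \eqref{eq:deviate}.
\end{proof}

The second lemma will show that the symmetric case $\lambda_j=\sigma_j=1/\ell$ is the worst one.

\begin{lemma}
\label{lem:entropy}
Let $\lambda$ and $\sigma$ be positive probability vectors on the same set of at least $2$ and at most $\ell$ indices. If $b\ge1$ and $a\ge b+1$, then
\[
\sum_j(1-\sigma_j)\Big(\frac{m\lambda_j}{1-\lambda_j}\Big)^a(\ell\sigma_j)^{-b}\ge m .
\]
\end{lemma}

\begin{proof}
Let $(J,J')$ be a random ordered pair of distinct indices, with probabilities $\pi_{jh}\propto\lambda_j\lambda_h$. Both coordinates have the same law $\nu$. Let $H$ be the entropy of $J$, and let $H'$ be the conditional entropy of $J'$ given $J$. We use four facts.
\begin{enumerate}[label=(\roman*)]
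\item $H'\le\log m$, since $J'\ne J$.
\item $\E\log\frac{\lambda_J}{1-\lambda_J}=\E\log\frac{\lambda_{J'}}{1-\lambda_J}=-H'$, since $\Pr[J'=h\mid J=j]=\lambda_h/(1-\lambda_j)$.
\item $-\E\log\sigma_J\ge H$, by Gibbs' inequality.
\item $H-H'=-\E\log\frac{\nu_J\nu_{J'}}{\pi_{JJ'}}\ge-\log\sum_{j\ne h}\nu_j\nu_h\ge\log\frac\ell m$, by Jensen's inequality and $\sum_j\nu_j^2\ge1/\ell$.
\end{enumerate}
As $1-\sigma_j=\sum_{h\ne j}\sigma_h$, the sum in the lemma equals
\[
\E\Big[\frac{\sigma_{J'}}{\pi_{JJ'}}\Big(\frac{m\lambda_J}{1-\lambda_J}\Big)^a(\ell\sigma_J)^{-b}\Big].
\]
We have $-\E\log\pi_{JJ'}=H+H'$. By Jensen's inequality, (ii) and (iii), the logarithm of the sum is at least
\begin{multline*}
(H+H')+a(\log m-H')-b\log\ell+(b-1)H\\
=\log m+b\Big(H-H'-\log\frac\ell m\Big)+(a-b-1)(\log m-H').
\end{multline*}
The last two terms are nonnegative by (iv) and (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kmeans}]
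In both cases we assume that no safe centers exist and apply Lemma~\ref{lem:certificate}.

\textbf{Case A: any $k$, and $\theta=mr$.} Put $U_j:=\sum_i\sigma_{ij}u_{ij}$. We show that $\sum_jU_j$ is both at most $1/2$ and more than $1/2$.

Fix a cluster $i$, and let $V_i:=\sum_j\sigma_{ij}$. If all $u_{ij}\le1/2$, then $\sum_j\sigma_{ij}u_{ij}\le V_i/2$. Otherwise some $u:=u_{ih}$ exceeds $1/2$, and the other shares are at most $1-u$. Then \eqref{eq:share} gives
\[
\sum_j\sigma_{ij}u_{ij}\le(1-u)V_i+(2u-1)\sigma_{ih}\le2u(1-u)V_i\le V_i/2 .
\]
Summing over $i$ gives $\sum_jU_j\le1/2$.

In the other direction, \eqref{eq:deviate} and Cauchy--Schwarz give
\[
\sigma_j-\mu_j>\frac{\mu_j\sigma_j^2}{U_j+\sigma_j\mu_j/(1-\mu_j)}.
\]
In particular $\mu_j<\sigma_j$, and
\begin{equation}
\label{eq:U}
U_j>\frac{\mu_j\sigma_j^2}{\sigma_j-\mu_j}-\frac{\mu_j\sigma_j}{1-\mu_j}=\frac{(1-\sigma_j)\,\mu_j^2}{(1-\mu_j/\sigma_j)(1-\mu_j)} .
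\end{equation}
The equation \eqref{eq:constants} for $r$ can be written in either of the forms
\[
mr(1+r)=(1-r)^2,\qquad(1-\ell r)(1+r)=2r(1-r).
\]
The second shows that $1/2<\ell r<1$. Together they give $\frac{r^2}{(1-\ell r)(1-r)}=\frac1{2m}$.

Since $-\log(1-y)$ is convex in $\log y$, we have $\frac1{1-y}\ge\frac1{1-y_0}(y/y_0)^{y_0/(1-y_0)}$ for all $y,y_0\in(0,1)$. Apply this in \eqref{eq:U} with $(y,y_0)=(\mu_j/\sigma_j,\ell r)$ and with $(y,y_0)=(\mu_j,r)$. We obtain
\[
U_j>\frac1{2m}(1-\sigma_j)\Big(\frac{\mu_j}r\Big)^a(\ell\sigma_j)^{-b},\qquad\text{where }b:=\frac{\ell r}{1-\ell r}>1,\quad a:=2+b+\frac r{1-r}.
\]
Now $\mu_j/r=m\lambda_j/(1-\lambda_j)$. So Lemma~\ref{lem:entropy} gives $\sum_jU_j>1/2$, a contradiction.

\textbf{Case B: $k=1$, and $\theta=\omega^2/(1-\omega^2)$.} Here $w_{1j}=1$, so the construction in Lemma~\ref{lem:certificate} gives $u_{1j}=\lambda_j$. Using $\omega^2=\theta/(1+\theta)$, we compute
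\[
\frac{\mu_j}{\lambda_j+\mu_j/(1-\mu_j)}=\frac{\omega^2-\theta\lambda_j}{(1-\lambda_j)^2}.
\]
Multiplying \eqref{eq:deviate} by $1-\lambda_j$ therefore gives
\[
\sigma_j\,\chi(\lambda_j)>\theta\lambda_j,\qquad\text{where }\chi(t):=1-t+\frac{\theta t-\omega^2}{1-t}=1-t-\theta+\frac{\theta\omega^2}{1-t}.
\]
Thus $\chi(\lambda_j)>0$ and $\sum_j\lambda_j/\chi(\lambda_j)<1/\theta$. By Cauchy--Schwarz, $\sum_j\lambda_j\chi(\lambda_j)>\theta$.

By \eqref{eq:share} we have $\sigma_j\le1-\lambda_j$. Hence $(1-\lambda_j)\chi(\lambda_j)>\theta\lambda_j$, which says that $\lambda_j<1-\omega$. On $[0,1-\omega]$ the function $t\chi(t)$ has second derivative $-2+2\theta\omega^2/(1-t)^3\le-2+2\theta/\omega$. This is negative, because $\omega^2<1-\omega$ by \eqref{eq:constants}. Pad $\lambda$ with zeros to length $\ell$. Jensen's inequality gives $\sum_j\lambda_j\chi(\lambda_j)\le\chi(1/\ell)$. Finally, $1-1/\ell=\omega^2/(1-\omega)=\theta(1+\omega)$, so $\chi(1/\ell)=\theta\omega+\theta(1-\omega)=\theta$. This is a contradiction.
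\end{proof}

\section{Matching Lower Bounds}
\label{sec:lower}

We use the familiar device of an outlier that the algorithm does not see. A \emph{template} specifies the nonempty cells and one location for each. Placing $N$ copies of each location in its cell gives an instance whose group costs do not depend on $N$. In this section $G_j$ denotes these costs, and $G:=\max_jG_j$.

\begin{lemma}
\label{lem:lower}
Suppose that a template satisfies $G(C)\ge1$ for all $C$. Suppose also that for each $j$ there are centers $C^j$ with $G_j(C^j)=S$ and $G(C^j)\le T$. Then $\rho_z(k,\ell)\ge1+(1-S)/T$. Moreover, any fixed smaller ratio, with a fixed failure probability below $1/\ell$, requires reading $\Omega(n)$ points.
\end{lemma}

\begin{proof}
Run the algorithm on the instance with $N$ copies, where $N\to\infty$. For some group $j$, the output has $G_j(C)\ge1$ with probability at least $1/\ell$. Choose a nonempty cell $X_{ij}$, with location $v$. Move a uniformly random point of this cell to a point $y$ with $\|y\|^z=(T-S)|X_j|$. In the new instance, $F_h=G_h$ for $h\ne j$, and
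\[
F_j(C)=G_j(C)+\frac{\|y-c_i\|^z-\|v-c_i\|^z}{|X_j|}.
\]
The fraction tends to $T-S$, uniformly for $c_i$ in any bounded set. Hence $C^j$ shows that $\opt\le T+o(1)$.

Next, $G_j(C)\ge1$ implies $F_j(C)\ge1+T-S-o(1)$. For $c_i$ in a large fixed ball this follows from the same limit. Outside that ball, the remaining $N-1$ copies of $v$ alone contribute more than $1+T$.

An algorithm that reads $t$ points sees the change with probability at most $t/N\le k\ell t/n$. So with probability at least $1/\ell-k\ell t/n$ its ratio is at least $(1+T-S)/T-o(1)$. By averaging, the same holds for some fixed choice of the moved point.
\end{proof}

\begin{theorem}[sampling thresholds]
\label{thm:main}
Let $\ell\ge2$.
\begin{enumerate}[label=(\alph*)]
\item $\rho_z(k,\ell)\le1+\theta_z$ for all $k$ and $z$, with equality if $\ell=2$.
\item $\rho_1(k,\ell)=2-1/\ell$ for all $k\ge\ell$.
\item $\rho_2(k,\ell)\le1+mr$ for all $k$, with equality if $k\ge\binom\ell2$. Here $1+mr=2-3/\ell+\cO(\ell^{-2})$.
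\item $\rho_2(1,\ell)=1/(1-\omega^2)$.
\item For $k\ge\binom\ell2$ and every $z$, $\rho_z(k,\ell)\ge1+m/(m-1+2^z)$, which tends to $2$ as $\ell\to\infty$.
\end{enumerate}
Except in (d), the lower bounds hold for $d=1$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:framework}, \ref{thm:general} and~\ref{thm:kmeans}. For the lower bounds we apply Lemma~\ref{lem:lower}, leaving any surplus clusters empty.

A regular graph on the groups defines a template on the line. Each edge is a cluster, in which one of its two groups is located at $-1$ and the other at $+1$. Since $|c+1|^z+|c-1|^z\ge2$, the average of the $G_j(C)$ is at least $1$. So $G(C)\ge1$ for all $C$.

Take the complete graph and $t\in[0,1]$. In $C^j$, move the centers of the edges at $j$ from $0$ a distance $t$ towards group $j$, and leave the other centers at $0$. Then
\[
S=(1-t)^z,\qquad T=\frac{m-1+(1+t)^z}m .
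\]
The choice $t=1$ gives (e), and also (a) for $z=1$. For (a) with $z>1$, we have $m=1$. Put $p=z/(z-1)$ and $t=1-2^{1-p}$. Then $S=2^{-p}$ and $T=2^z(1-2^{-p})^z$, so $(1-S)/T=(2^p-1)^{1-z}=\theta_z$.

For (c), take $t=(1-r)/(1+r)$. By \eqref{eq:constants},
\[
S+mrT=\frac{4r^2}{(1+r)^2}+(\ell-2)r+\frac{4r}{(1+r)^2}=(\ell-2)r+\frac{4r}{1+r}=1 .
\]
The asymptotic formula follows from $1/r=\ell+1+(\ell-2)r=\ell+2-\cO(1/\ell)$.

For (b), the case $\ell=2$ is covered by (a). For $\ell\ge3$, take the cycle on $\{0,\dots,m\}$. By symmetry it suffices to describe $C^0$. For $h=0,\dots,m$, place the center of the edge $\{h,h+1\bmod\ell\}$ in $[-1,1]$, at distance $2h/m$ from the location of group $h$. Group $0$ pays nothing. Every other group $h$ pays $\frac12\big(2-\frac{2(h-1)}m+\frac{2h}m\big)=\ell/m$. So $S=0$ and $T=\ell/m$.

For (d), put the groups at the vertices $v_j$ of a regular simplex, with $\|v_j\|=1$ and $\langle v_j,v_h\rangle=-1/m$ for $h\ne j$. The average cost at $c$ is $1+\|c\|^2\ge1$. The center $\omega v_j$ gives $S=(1-\omega)^2$ and $T=1+2\omega/m+\omega^2$. By \eqref{eq:constants},
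\[
S+\frac{\omega^2}{1-\omega^2}\,T-1=\frac{2\omega}{1-\omega^2}\Big(\frac{\ell\omega^2}m+\omega-1\Big)=0.\qedhere
\]
\end{proof}

\section{Sampling in Socially Fair Clustering Algorithms}
\label{sec:further}

\subsection{Solving \oracle{} on the Raw Sample}

An iteration of the Lloyd-like heuristic \cite[Algorithm 2]{GGDL22} draws $M$ points from each cell, gives each the weight $|X_{ij}|/M$, and calls \oracle{} on the result. We take the draws to be without replacement and the oracle to be exact. An outlier that does get sampled is then overweighted, which corresponds to a negative offset. A related failure for ordinary $k$-medians, where the clusters are not given, was observed in \cite{HJL23}.

\begin{theorem}
\label{thm:raw}
For all integers $\ell,M,q\ge2$ there is an instance with $k=2$ and $d=1$ on which this step returns centers with $F(C)\ge\frac q{2^z+1}\,\opt$ with probability at least $1-(1-1/q)^{\ell-1}$.
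\end{theorem}

With $q=\ell$, the ratio is $\Omega_z(\ell)$ with probability at least $1/2$. This is a worst-case statement about one iteration, and it does not conflict with the experiments in \cite{GGDL22}.

\begin{proof}
Group $\ell$ has $M$ points at $0$, all in cluster 1. Every other group has $M$ points at $1$ in cluster 1 and $qM$ points in cluster 2. The latter are at $10$, except for one outlier at $10+2M^{1/z}$. The centers $(0,10)$ show that $\opt\le(2^z+1)/(q+1)$.

With the stated probability, the outlier of some group is sampled. The sample of its cell also contains a point at $10$. For every $c_2$, these two points contribute at least $2q/(q+1)\ge1$ to the sample cost of that group. The sample objective therefore has the form
\[
\max\Big\{|c_1|^z,\ \frac{|c_1-1|^z}{q+1}+A(c_2)\Big\},\qquad\text{where }A(c_2)\ge1\text{ for all }c_2 .
\]
Every minimizer has $c_1=1$, and then $F_\ell(C)=1$.
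\end{proof}

\subsection{When the Clusters Are Not Given}

We now turn to Definition~\ref{def:full}, where the algorithm knows only the group of each point. Some assumption is needed even for one group, since a single far point may deserve its own center \cite{HJL23}. Adapting \cite{MOP04,HJL23}, we call an instance \emph{$\beta$-balanced} if it has an optimal solution in which every cluster contains at least a $\beta$ fraction of some group. The objective is no longer convex in the centers, and the gain over the factor $2$ disappears.

\begin{theorem}
\label{thm:full}
Fix $z\ge1$, and let $\varepsilon\in(0,1)$ and $\eta:=\frac\beta4(\frac\varepsilon{4z})^z$. On $\beta$-balanced instances, $\cO(\eta^{-2}(kd\log(2k)+\log(\ell/\delta)))$ uniform samples per group give a $(2+\varepsilon)$-approximation with probability at least $1-\delta$.

Conversely, for every $\rho<2$ there is a dimension $d$ in which no algorithm that reads $o(n)$ points achieves the ratio $\rho$ with probability $2/3$ on all $\frac13$-balanced instances with $\ell=2$ and $k=3$.
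\end{theorem}

\begin{proof}
\emph{Upper bound.} We use the standard fact that $\cO(\eta^{-2}(V+\log(1/\delta)))$ samples estimate, with probability $1-\delta$, the measures of all sets in a class of VC dimension $V$ to within $\eta$ \cite{LLS01}. Unions of $k$ balls have $V=\cO(kd\log(2k))$.

Let $\psi_j(\cdot\,;C)$ and $\hat\psi_j(\cdot\,;C)$ be the quantile functions of $d(x,C)^z$ on group $j$ and on its sample. With probability at least $1-\delta$, for all $j$, all $C$ and all $u\in(0,1-\eta)$,
\[
\hat\psi_j(u;C)\le\psi_j(u+\eta;C)\qquad\text{and}\qquad\psi_j(u;C)\le\hat\psi_j(u+\eta;C).
\]
Return the centers $C$ that minimize the trimmed sample cost $\max_j\int_0^{1-\eta}\hat\psi_j(u;C)\,du$. As in the framework of \cite{GGDL22}, they can be found by enumerating the partitions of the sample, together with the trimmed points, and solving a weighted \oracle{} problem for each.

Let $C^*$ be a balanced optimum. By the first inequality, its trimmed sample cost is at most $\opt$. By the second, $\int_0^{1-2\eta}\psi_j(u;C)\,du\le\opt$ for every $j$. In other words, the $1-2\eta$ fraction of each group that is nearest to $C$ contributes at most $\opt$. Call this the near part of the group, splitting a point fractionally if necessary.

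The optimal cluster of $c_i^*$ meets the near part of some group in at least a $\beta-2\eta\ge\beta/2$ fraction of that group. On this intersection, $d(c_i^*,C)\le d(x,C^*)+d(x,C)$. Minkowski's inequality gives $d(c_i^*,C)\le\Delta:=2(2\opt/\beta)^{1/z}$ for every $i$. Hence $d(x,C)\le d(x,C^*)+\Delta$ for all $x$. The remaining $2\eta$ fraction of any group thus contributes at most
\[
\big(\opt^{1/z}+(2\eta)^{1/z}\Delta\big)^z=\Big(1+\frac\varepsilon{2z}\Big)^z\opt\le(1+\varepsilon)\opt .
\]

\emph{Lower bound.} Let $\varepsilon>0$ be small in terms of $\rho$ and $z$, let $d:=\lceil3/\varepsilon^2\rceil$, and let $N\to\infty$. Group 1 has $N$ points at each of $-e_1$ and $e_1$. Group 2 has $N$ points at each of $9e_1$ and $11e_1$. Let $G_1,G_2$ be their costs. If $G_j(C)<1$, then the two locations of group $j$ are served by two different centers, each within distance $2$. Three centers cannot do this for both groups. So for some $j$, the algorithm's output has $G_j(C)\ge1$ with probability at least $1/2$.

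Move $d$ random points of group $j$ to $De_1,\dots,De_d$, where $D^z=2N/d$. The algorithm notices this with probability $o(1)$. If $\|De_t-c\|<(1-\varepsilon)D$, then $\langle c,e_t\rangle^2>\varepsilon\|c\|^2$. For a given $c$ this holds for at most $1/\varepsilon$ indices $t$. So for every choice $C$ of three centers, the new cost of group $j$ is at least
\begin{equation}
\label{eq:hidden}
(1-d/N)\,G_j(C)+(1-\varepsilon)^{z+1}.
\end{equation}
Placing two centers at the locations of group $j$, and the third at the midpoint of the other group, shows that $\opt\le1+o(1)$. Hence, with probability at least $1/2-o(1)$, the ratio is at least $1+(1-\varepsilon)^{z+1}-o(1)>\rho$.

It remains to check that the new instance is balanced. By \eqref{eq:hidden}, an optimum has $G_j\le(z+1)\varepsilon+o(1)$. It therefore has a center within $1/2$ of each location of group $j$. Both locations of the other group are within distance $3$ of a center, which must be the third one. So each cluster contains at least a third of some group.
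\end{proof}

\section{Conclusion}
\label{sec:conclusion}

A uniform sample shows how each group's cost changes when the centers move, but it cannot show how large that cost is. We determined what this missing information costs for socially fair $k$-medians and $k$-means with enough clusters, for a single mean, and for two groups with any exponent. Several cases remain open. One is the exact threshold for $\ell\ge3$ and $z\notin\{1,2\}$. Another is the dependence on $k$ when there are few clusters, including the case of a single median. Our lower bounds for \oracle{} concern failure probabilities below $1/\ell$, and it would also be interesting to know the best ratio when a larger failure probability is allowed.

\end{document}
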